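# Normalization Without Noise: When Does It Evade Saddle Points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized Gradient Descent (NGD) is known to evade strict saddle points when noise is injected into its updates. We ask whether a random starting point can replace the noise, as it can for gradient descent and for the continuous-time normalized flow. If all critical points are uniformly nondegenerate, it can: for every small constant step length, almost every trajectory ends up within two step lengths of a local minimum. Two counterexamples show that neither nondegeneracy nor constancy of the step can be dropped. First, a single smooth strict-saddle function traps NGD at degenerate saddles for every step length in $(0,1]$. Second, under step-decay schedules with $\eta_t\asymp t^{-p}$, NGD can converge to a nondegenerate saddle. Both failures occur from open sets of starting points.

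## 1 Introduction

Normalized Gradient Descent moves a prescribed distance against the gradient, however small the gradient is. This makes it a natural method for crossing the flat regions around saddle points. Levy (2016) showed that NGD with occasional Gaussian perturbations, called Saddle-NGD, reaches a local minimum of a bounded, smooth strict-saddle function.

One might expect the perturbations to affect only the speed. Gradient descent (GD) avoids strict saddles from almost every starting point without any noise (Lee et al., 2016), and so does the normalized gradient flow (Murray et al., 2019). We therefore ask:

> *Is a random start enough for NGD, or can normalization itself turn a saddle into a trap?*

The usual stable-manifold argument does not apply. The NGD map has no fixed points, and its derivative is unbounded near a saddle. Shortening the step does not bring it closer to the flow there, because on a quadratic a change of step length only rescales the dynamics.

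We show that the answer depends on both the saddle and the schedule.

| Saddles | Step length | Behavior of noiseless NGD |
|---|---|---|
| nondegenerate | small and constant | escapes almost surely (Theorem 1) |
| strict but degenerate | constant | can be trapped from an open set (Theorem 2) |
| nondegenerate | step decay | can converge to the saddle from an open set (Theorem 3) |

Thus, on the class for which Saddle-NGD was designed, removing the noise destroys the guarantee altogether. Moreover, NGD can be captured under a decaying step by a saddle that it evades under every small constant step.

### 1.1 Related Work

Ge et al. (2015) introduced strict-saddle functions and analyzed noisy GD. Levy (2016) and Jin et al. (2017) obtained faster rates, also using noise. Noiseless avoidance is known for GD with constant steps (Lee et al., 2016), with vanishing steps (Panageas et al., 2019; Muşat and Boumal, 2026), and with a modified line search (Muşat and Boumal, 2025). We follow these works in pulling back a local null set to obtain a global statement.

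The closest work is that of Murray et al. (2019). They prove almost-sure avoidance for the normalized flow, and leave a stable-manifold theorem for the discrete iteration to future work. Arora et al. (2022) show that NGD on a positive definite quadratic typically approaches a two-cycle along the top eigenvector. Josz (2026) studies the stability of NGD near minima, and notes that the center-stable manifold theorem does not apply to it. We know of no earlier avoidance theorem or smooth counterexample of the kinds proved here. For subgradient methods on semialgebraic functions, Li (2026) obtains attraction to a nonminimizing point from a contracting cycle of a rescaled iteration.

Three ingredients have classical origins. On quadratics, our energy is a two-time energy of the kind used for symmetric threshold networks (Goles-Chacc et al., 1985). Lemma 7 uses the Hadamard–Perron cone argument. The counterexamples use an idea of Mañé (1982) and Bonatti et al. (2003): when no direction consistently outgrows the others, small perturbations can exchange expanding and contracting directions. Here those perturbations must come from a smooth objective.

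## 2 Setting and Assumptions

We minimize $f:\mathbb R^d\to\mathbb R$ using exact gradients. The function is $\beta$-smooth, meaning that $\nabla f$ is $\beta$-Lipschitz, and its Hessian is $\rho$-Lipschitz. Norms are Euclidean for vectors and spectral for matrices. "Null" and "almost every" refer to Lebesgue measure.

**Definition (Strict-saddle; Ge et al., 2015).** The function $f$ is *strict-saddle* if there are $\alpha,\gamma,\nu,r>0$ such that every $x$ satisfies one of the following:

1. $\|\nabla f(x)\|\ge\nu$.
2. $\lambda_{\min}(\nabla^2f(x))\le-\gamma$.
3. $x$ is within $r$ of a local minimum $x^*$, and $f$ is $\alpha$-strongly convex on $B(x^*,2r)$.

**Definition (Nondegenerate).** The function $f$ is *$(\alpha,\nu)$-nondegenerate* if, whenever $\|\nabla f(x)\|\le\nu$, all eigenvalues of $\nabla^2f(x)$ have absolute value at least $\alpha$.

The first definition allows zero eigenvalues at a saddle, and the second does not.

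## 3 Noiseless NGD and Main Results

Removing the perturbations from Saddle-NGD leaves the iteration
$$
x_{t+1}=x_t-\eta_t\hat g_t,\qquad g_t=\nabla f(x_t),\quad G_t=\|g_t\|,\quad \hat g_t=g_t/G_t .
$$
It is defined as long as $g_t\neq0$.

**Theorem 1.** *Let $f$ be bounded below, $\beta$-smooth and $(\alpha,\nu)$-nondegenerate, with $\rho$-Lipschitz Hessian. There is $c>0$, depending only on $d$ and $\kappa=\beta/\alpha$, such that the following holds for every constant step length*
$$\eta\le c\,\min\{\nu/\beta,\ \beta/\rho\}.$$
*For almost every $x_0$ the iteration is defined forever, and there is a local minimum $x^*$ such that, for all large $t$,*
$$\|x_t-x^*\|\le2\eta,\qquad f(x_t)-f(x^*)\le2\beta\eta^2 .$$

Repeated eigenvalues are allowed, and no step length in the stated range is exceptional. The next result shows that the theorem does not extend to all strict-saddle functions.

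**Theorem 2.** *There is a bounded $C^\infty$ strict-saddle function $f:\mathbb R^4\to\mathbb R$, with Lipschitz gradient and Hessian, such that for every $\eta\in(0,1]$ NGD has an attracting periodic orbit within $2\eta$ of the set of strict saddles. From a nonempty open set of starting points, all iterates satisfy $\lambda_{\min}(\nabla^2f(x_t))\le-1/4$.*

This function satisfies every hypothesis on the objective in Levy's main theorem.

A *step-decay schedule* runs in stages $n=0,1,\dots$, where stage $n$ takes $N_n\ge1$ steps of length $10^{-n}\eta$. We assume that $2N_n\le N_{n+1}\le KN_n$ for some $K$ and all large $n$. For each $p\in(0,1]$, this covers the nonsummable schedule
$$\eta_t=10^{-\lfloor p\log_{10}(t+1)\rfloor}\asymp t^{-p}.$$

**Theorem 3.** *For every step-decay schedule there is a bounded $C^\infty$ function $f:\mathbb R^3\to\mathbb R$, satisfying the hypotheses of Theorem 1, on which NGD converges to a nondegenerate saddle from a nonempty open set of starting points.*

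## 4 Analysis Overview

Fix a constant step length, and let $T$ be the NGD map and $S=T\circ T$. The proof of Theorem 1 first reduces to a neighborhood of one critical point.

**Lemma 4.** *In the setting of Theorem 1, every infinite trajectory eventually stays within $12\kappa^2\eta$ of one critical point. There are countably many critical points.*

Rescaling this neighborhood by $1/\eta$ gives the following model.

**Local model.** Fix $R\ge2$ and an invertible symmetric matrix $H$. The step length is $1$, and
$$f(0)=0,\qquad\nabla f(0)=0,\qquad\|\nabla^2f-H\|\le\delta\ \text{ on }B(0,R).$$
An infinite trajectory in this ball is called *confined*. Its energy is
$$\Phi_t=f(x_t)-\tfrac12G_t .$$
For a positive eigenvalue $\lambda$ of $H$ and $a\in(0,\frac12]$, define
$$U(\lambda,a,\varepsilon)=\{y:\ \|y-ae\|\le\varepsilon a\ \text{ for some unit vector $e$ with }He=\lambda e\}.$$
When $\delta=0$, the points $ae$ and $(a-1)e$ form a two-cycle. We call $ae$ its *inner* point.

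**Lemma 5.** *For every $\tau>0$, if $\delta$ is small enough then every confined trajectory satisfies $\limsup\Phi_t-\liminf\Phi_t\le\tau$.*

**Lemma 6.** *For every $\varepsilon>0$, if $\delta$ is small enough then for every confined trajectory there are $\lambda$, a rational $a\in(0,\frac12]$, and $t_0$ such that $x_{t_0+2k}\in U(\lambda,a,\varepsilon)$ for all $k\ge0$.*

**Lemma 7.** *Suppose $H$ has a negative eigenvalue. There is $\varepsilon>0$ such that, if $\delta\le\varepsilon$, then for all $\lambda$ and $a$ the following set is null:*
$$X(\lambda,a)=\{y:\ S^ky\in U(\lambda,a,\varepsilon)\text{ for all }k\ge0\}.$$

The thresholds in Lemmas 5–7 depend only on $H$, $R$ and the given tolerance. The last lemma returns to the global setting.

**Lemma 8.** *In the setting of Theorem 1, preimages of null sets under $T$ are null.*

*Proof sketch of Theorem 1.* A trajectory that does not settle at a minimum is confined near a critical point with negative curvature. Lemma 6 places one of its iterates in one of countably many sets $X(\lambda,a)$. These sets and their iterated preimages are null. The details are in Appendix A.

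## 5 Analysis

### 5.1 Large Gradients

Put $r=\alpha/(2\rho)$, and call $x$ *slow* if $\|\nabla f(x)\|\le\beta\eta$. For small $c$, slow points have $\|\nabla f(x)\|\le\nu$, and $2\kappa\eta<r/4$. If $x$ is slow, then
$$\|\nabla f(y)-\nabla f(y')\|\ge\tfrac\alpha2\|y-y'\|\qquad\text{for }y,y'\in B(x,r).\tag{1}$$
Also, $y\mapsto y-\nabla^2f(x)^{-1}\nabla f(y)$ is a $\frac12$-contraction of $B(x,2\kappa\eta)$ into itself. Hence each slow point is within $2\kappa\eta$ of a critical point. By (1), critical points are at least $r$ apart, so they form a countable set.

*Proof of Lemma 4.* A step from a point that is not slow decreases $f$ by at least $\eta G_t/2\ge\beta\eta^2/2$. Thus slow points occur infinitely often. Let $i<j$ be consecutive slow times, with nearby critical points $p,p'$. Smoothness gives
$$\frac\eta2\sum_{i<t<j}G_t\le f(p)-f(p')+5\beta\kappa^2\eta^2.\tag{2}$$
If $p'\ne p$, some intermediate iterate has distance in $[r/4,r/2]$ from $p$. By (1), its gradient has norm at least $\alpha r/8$. For small $c$, (2) then gives $f(p')\le f(p)-\eta\alpha r/32$, which can happen only finitely often.

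Afterwards $p'=p$, and (2) gives $j-i-1\le10\kappa^2$. The trajectory therefore stays within $(2\kappa+10\kappa^2)\eta$ of $p$. ∎

*Proof of Lemma 8.* At a noncritical point, with $P=I-\hat g\hat g^\top$,
$$DT=I-\frac\eta G\,P\,\nabla^2f.\tag{3}$$
This matrix is singular exactly when $G/\eta$ is an eigenvalue of $P\nabla^2fP$. Such a point is slow, so it lies in $B(p,r)$ for a critical point $p$.

By (1), $g=\nabla f(x)$ is a $C^1$ coordinate system on that ball, with $(2/\alpha)$-Lipschitz inverse. Along a ray from the origin in these coordinates, $P$ is constant. Each ordered eigenvalue of $P\nabla^2fP$ is then a $(2\rho/\alpha)$-Lipschitz function of $G$. Since $1/\eta>2\rho/\alpha$, each ray contains at most $d$ singular points. The singular set is therefore null, and outside it $T$ is a local diffeomorphism. ∎

### 5.2 Near a Critical Point

**Intuition.** On a quadratic, $\Phi_t=\frac12x_t^\top Hx_{t+1}$, and this energy strictly decreases unless $x_{t+2}=x_t$. For general $f$, each step adds an error $O(\delta)$. Over an infinite trajectory these errors could push the energy upward and cause repeated bursts of instability. To exclude this we use a second quantity, the objective value at the inner point. Up to a small correction it *increases*, and its error is proportional to $\|x_{t+2}-x_t\|^2$.

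We work in the local model with small $\delta$. Unless stated otherwise, constants $c,C$ and those in $O(\cdot)$ depend only on $H,R$. We have $\|\nabla f(x)-\nabla f(y)\|\asymp\|x-y\|$, so
$$G_t\asymp\|x_t\|,\qquad G_t+G_{t+1}\ge c,\qquad|\Phi_t|\le CG_t .$$
Write $s_t=x_{t+2}-x_t=-(\hat g_t+\hat g_{t+1})$. Let $P_-$ project onto the negative eigenspaces of $H$.

**Part 0: Basic estimates.** For two nonzero points $x,x'$ of the ball,
$$G(\hat g'-\hat g)=(g'-g)-(G'-G)\hat g'.\tag{4}$$
In particular $G\|Tx'-Tx\|\le C\|x'-x\|$, and therefore
$$G_t\|s_{t+1}\|\le C\|s_t\|.\tag{5}$$

**Lemma 9.** *On a confined trajectory,*
$$\Phi_{t+1}-\Phi_t=-\tfrac14G_{t+1}\|s_t\|^2+O(\delta),\tag{6}$$
$$f(x_{t+2})-f(x_t)=\tfrac12s_t^\top(H-G_tI)s_t+O(\delta\|s_t\|^2).\tag{7}$$
*If $\|s_t\|,\delta\le\varepsilon$ and $\varepsilon$ is small, there is a unit eigenvector $e$ with eigenvalue $\lambda>0$ such that, with $a_t=G_t/\lambda$,*
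$$
\begin{gathered}
\hat g_t=e+O(\varepsilon),\qquad x_t=a_t(e+O(\varepsilon)),\qquad G_t+G_{t+1}=\lambda+O(\varepsilon),\\
f(x_t)=\tfrac\lambda2a_t^2(1+O(\varepsilon)),\qquad \Phi_t=-\tfrac\lambda2a_t(1-a_t)+O(\varepsilon).
\end{gathered}\tag{8}
$$

*Proof.* We have $1+\hat g_t^\top\hat g_{t+1}=\|s_t\|^2/2$. The trapezoid rule
$$f(x_{t+1})-f(x_t)=-\tfrac12(g_t+g_{t+1})^\top\hat g_t+O(\delta)$$
gives (6). Taylor's formula and $g_t^\top s_t=-G_t\|s_t\|^2/2$ give (7). Finally,
$$H\hat g_t=g_t-g_{t+1}+O(\delta)=(G_t+G_{t+1})\hat g_t+O(\varepsilon).$$
So $G_t+G_{t+1}$ is within $O(\varepsilon)$ of an eigenvalue, necessarily positive, and $\hat g_t$ is within $O(\varepsilon)$ of its eigenspace. The rest follows from $x_t=H^{-1}g_t+O(\delta G_t)$. ∎

**Lemma 10.** *Let $B=(aI-H/\lambda)\big(I-H/(\lambda(1-a))\big)$. If $\delta\le\varepsilon$ and $\varepsilon$ is small, then all $y,y'\in U(\lambda,a,\varepsilon)$ satisfy*
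$$\|a(Sy-Sy')-B(y-y')\|\le C\sqrt\varepsilon\,\|y-y'\|,$$
*uniformly in $a\in(0,\frac12]$.*

*Proof.* Let $y=a(e+O(\theta))$, where $\theta\ge\delta$ is small. The normalized gradient at $y$ is $e+O(\theta)$. Hence $Ty=(a-1)e+O(\theta)$ and $Sy-y=O(\theta)$. With $P=I-ee^\top$, equation (3) gives
$$a\,DS(y)=\Big(I-\frac{PH}{\lambda(1-a)}\Big)\Big(aI-\frac{PH}\lambda\Big)+O(\theta)=B+O(\theta).$$
The last equality holds because the two matrices agree on $e^\perp$ and both send $e$ to $ae$.

If $\|y-y'\|\le a\sqrt\varepsilon$, integrate this along the segment, with $\theta=2\sqrt\varepsilon$. Otherwise use
$$aSy-By=a(Sy-y)-(B-aI)(y-ae)=O(\varepsilon a)$$
and the same bound at $y'$. ∎

**Part 1: The energy cannot climb.**

*Proof of Lemma 5.* Call a level $\phi$ *regular* if $\phi\ne0$ and $\phi\ne-\lambda/8$ for every eigenvalue $\lambda$. We prove the following claim.

*Claim.* For each regular $\phi$, all sufficiently small $b>0$, and $\delta\le b^3$, no confined trajectory has $\Phi_i\le\phi$ and $\Phi_j\ge\phi+b$ with $i<j$.

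Since $|\Phi_t|\le C$, the lemma follows by applying the claim, with $b<\tau/2$, to a finite grid of regular levels with spacing below $\tau/2$.

In proving the claim, constants may also depend on $\phi$. Suppose such $i,j$ exist. Shrink the time interval so that $\phi<\Phi_t<\phi+b$ for $i<t<j$. By (6), upward increments are $O(\delta)$. Hence $j-i\ge3$ and
$$\Phi_i,\Phi_{i+1}=\phi+O(\delta),\qquad\Phi_{j-1},\Phi_j=\phi+b+O(\delta).$$
Since $\phi\neq0$, we have $G_t\ge c$ on $[i,j]$. The energy increases at steps $i$ and $j-1$, so (6) and (5) give
$$\|s_t\|=O(\sqrt\delta)\quad\text{for }t\in\{i,i+1,j-1,j\}.\tag{9}$$
Together with (6), this gives $\|s_t\|=O(\sqrt b)$ on all of $[i,j]$.

Now apply (8). Since $G_{t+2}-G_t=O(\sqrt b)$, the eigenvalue $\lambda$ is the same throughout. Moreover,
$$a_t(1-a_t)=-2\phi/\lambda+O(\sqrt b),\qquad a_{t+1}=1-a_t+O(\sqrt b).$$
Regularity of $\phi$ forces the equation $a(1-a)=-2\phi/\lambda$ to have a root $a\in(0,\frac12)$. Along one parity class of times, $a_t=a+O(\sqrt b)$, so $x_t\in U(\lambda,a,C\sqrt b)$. For consecutive times $t,t+2$ of this class in $[i,j]$, Lemma 10 gives
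$$s_{t+2}=a^{-1}Bs_t+O(b^{1/4}\|s_t\|).$$
On the $\mu$-eigenspace of $H$, the matrix $a^{-1}B$ multiplies by
$$m_\mu=\Big(1-\frac\mu{\lambda a}\Big)\Big(1-\frac\mu{\lambda(1-a)}\Big).$$
Note that $m_\mu>1$ for $\mu<0$, and $0\le m_\mu<1$ for $0<\mu\le\lambda a$. Let $P_0$ project onto the eigenspaces with $0<\mu\le\lambda a$, and set
$$V_t=f(x_t)+A\|P_-s_t\|^2-A\|P_0s_t\|^2 .$$
By (7), up to $O(b^{1/4}\|s_t\|^2)$, the increment $V_{t+2}-V_t$ is a diagonal quadratic form in $s_t$. Its coefficient on the $\mu$-eigenspace is
$$\tfrac12(\mu-\lambda a)+A\,|m_\mu^2-1|\cdot\mathbf 1_{\mu\le\lambda a}.$$
For a large constant $A$, all these coefficients are positive. Thus $V$ is nondecreasing along the class when $b$ is small.

Let $i'\in\{i,i+1\}$ and $j'\in\{j-1,j\}$ belong to the class. Monotonicity and (9) give $f(x_{j'})\ge f(x_{i'})-O(\delta)$. On the other hand, (8) holds at these two times with error $O(\sqrt\delta)=o(b)$. The rise of $\Phi$ by $b+O(\delta)$ then forces $a_{j'}\le a_{i'}-cb$. Hence $f(x_{j'})\le f(x_{i'})-cb$, a contradiction. ∎

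**Part 2: The trajectory settles.**

*Proof of Lemma 6.* Choose $\sigma$ small in terms of $\varepsilon$, then $\tau$ small in terms of $\sigma$, and finally $\delta\le\tau$ small enough for Lemma 5. After discarding finitely many iterates, all $\Phi_t$ lie in an interval of length $2\tau$. By (6), $G_{t+1}\|s_t\|^2=O(\tau)$.

*Case 1: $G_t,G_{t+1}\ge\sigma$ at some time.* At that time, (8) gives
$$\Phi_t=-G_tG_{t+1}/(2\lambda)+O(\sqrt{\tau/\sigma}).$$
Hence at all times $\Phi_t\le-c\sigma^2$, $G_t\ge c\sigma^2$, and $\|s_t\|=O(\omega)$, where $\omega=\sqrt\tau/\sigma$.

As before, $\lambda$ in (8) is constant. Also, $(a_t-\frac12)^2$ is constant up to $O(\omega)$, and $a_{t+1}-\frac12=-(a_t-\frac12)+O(\omega)$. So either all $a_t$ are within $O(\sqrt\omega)$ of $\frac12$, or the signs of $a_t-\frac12$ alternate. In both situations, $a_t=a+O(\sqrt\omega)$ along a parity class, for some rational $a\le\frac12$. Since $a_t\ge c\sigma^2$, the conclusion follows for small $\tau$.

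*Case 2: $\min\{G_t,G_{t+1}\}<\sigma$ at all times.* Since $G_t+G_{t+1}\ge c$, the small gradients occur exactly on one parity class. Let $t$ range over this class. Then $\|s_t\|=O(\sigma)$. By (8), $f(x_t)>0$, and both $P_-\hat g_t$ and $P_-\hat g_{t+1}$ are $O(\sigma)$.

For any two iterates $x,x'$, equation (4) therefore gives
$$G\,P_-(Tx'-Tx)=(GI-H)P_-(x'-x)+O(\sigma\|x'-x\|).$$
On the range of $P_-$ we have $GI-H\succeq cI$. Applying this to $(x_t,x_{t+2})$ and to $(x_{t+1},x_{t+3})$ yields
$$
\begin{aligned}
c\|P_-s_t\|&\le G_t\|P_-s_{t+1}\|+C\sigma\|s_t\|,\\
c\|P_-s_{t+1}\|&\le C\|s_{t+2}\|+C\sigma\|s_{t+1}\|.
\end{aligned}
$$
Using (5) and $G_t<\sigma$, we obtain $\|P_-s_t\|\le C\sigma(\|s_t\|+\|s_{t+2}\|)$. Substituting in (7) gives, for some $c_1>0$ and small $\sigma$,
$$f(x_{t+2})-f(x_t)\ge2c_1\|s_t\|^2-c_1\|s_{t+2}\|^2 .$$
Thus the bounded positive quantity $f(x_t)+c_1\|s_t\|^2$ increases by at least $c_1\|s_t\|^2$ every two steps. It follows that $s_t\to0$ and that $f(x_t)$ has a positive limit.

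In particular, $G_t$ stays away from zero, so $\hat g_{t+2}-\hat g_t\to0$. The eigenvalue in (8) is therefore eventually constant. Since $f(x_t)$ converges, eventually $a_t=a(1+O(\sigma))$ for some rational $a\in(0,\frac12]$. ∎

### 5.3 Saddle Points

*Proof of Lemma 7.* If $\mu<0$ is an eigenvalue of $H$, then $B$ has an eigenvalue at least $a+c_0$, where $c_0=|\mu|/\|H\|$. Put $c_1=c_0/(d+1)$. Some interval $(b,b+c_1)\subset[a,a+c_0]$ contains no absolute value of an eigenvalue of $B$.

Split $\mathbb R^d=E_1\oplus E_2$ into the spectral subspaces of $B$ with absolute eigenvalues at least $b+c_1$ and at most $b$, respectively. Then $E_1\ne\{0\}$.

Let $y,y'\in X(\lambda,a)$ be distinct, and write $\Delta=y-y'$ and $\Delta'=Sy-Sy'$. If $\|\Delta_2\|\le\|\Delta_1\|$, Lemma 10 gives
$$a\|\Delta_1'\|\ge(b+c_1-2C\sqrt\varepsilon)\|\Delta_1\|,\qquad a\|\Delta_2'\|\le(b+2C\sqrt\varepsilon)\|\Delta_1\|.$$
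Choose $\varepsilon$ with $4C\sqrt\varepsilon\le c_1$. Then the inequality $\|\Delta_2\|\le\|\Delta_1\|$ persists, and each application of $S$ multiplies $\|\Delta_1\|$ by at least $1+c_1$. This contradicts boundedness.

So the compact set $X(\lambda,a)$ meets each translate of $E_1$ at most once. By Fubini's theorem it is null. ∎

### 5.4 How a Saddle Becomes a Trap

The proof above works because the two-step Jacobian eventually stays close to one symmetric matrix. In both counterexamples it keeps changing.

Let $u$ be a direction of negative curvature and $w$ a direction of positive curvature. When the effective step size $\eta_t/G_t$ is large, NGD overshoots along $w$, and $w$ can grow faster than $u$. A tiny Hessian entry copies a deviation in $u$ into $w$. Once the copy has been amplified, a second tiny entry uses it to cancel the original. The effective step size then falls, and the copy is damped.

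The required entries are exponentially small in the length of the amplification phase, so the objective remains smooth. In Theorem 2, a flat direction of the saddle makes the effective step size alternate. In Theorem 3, the schedule does. The proofs are in Appendices B and C.

## 6 Discussion

A random start can replace the noise in Saddle-NGD when the critical points are nondegenerate and the step is small and constant. If either nondegeneracy or constancy is dropped, NGD can fail with positive probability under every initialization with a positive density.

These results are qualitative. Theorem 1 gives no escape time, and its constant comes from compactness. The counterexamples are finely tuned, and the basins we exhibit are small. We do not know whether Theorem 3 holds for analytic objectives, or for the exact schedule $\eta_t=c/t$.

## A Proof of Theorem 1

By Lemma 8, the starting points whose trajectories hit a critical point form a null set. Consider any other trajectory. Let $p$ be the critical point given by Lemma 4, put $R=12\kappa^2$, and define
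$$F(z)=\frac{f(p+\eta z)-f(p)}{\beta\eta^2}.$$
The rescaled tail of the trajectory is a confined trajectory of $F$ with unit step. On $B(0,R)$, the Hessian of $F$ is within $\rho\eta R/\beta$ of $\nabla^2f(p)/\beta$. The latter matrix lies in the compact set $\mathcal H$ of symmetric matrices whose eigenvalues have absolute value in $[1/\kappa,1]$.

For each $H\in\mathcal H$, take $\varepsilon(H)\le1$ from Lemma 7, or $\varepsilon(H)=1$ if $H\succ0$. Then take $\delta(H)<\min\{\varepsilon(H),1/\kappa\}$ small enough for Lemma 6. Finitely many of the balls with center $H$ and radius $\delta(H)/2$ cover $\mathcal H$. For small $c=c(d,\kappa)$, the function $F$ therefore satisfies the local model for one of their centers $H$, with $\delta=\delta(H)$.

If $p$ is not a local minimum, this $H$ has a negative eigenvalue. By Lemmas 6 and 7, some iterate lies in a null set $p+\eta X(\lambda,a)$ with $a$ rational. There are countably many such sets. By Lemma 8, the corresponding starting points form a null set.

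For every remaining starting point, $p$ is a local minimum. Lemma 6 eventually places every second iterate within $\eta$ of $p$, and hence all iterates within $2\eta$. Smoothness gives the bound on the value. ∎

## B Proof of Theorem 2

Use coordinates $(v,w_1,w_2,u)$ with basis $e_v,e_1,e_2,e_u$, and let
$$Q=\tfrac12(w_1^2+w_2^2)-\tfrac14u^2 .$$
We first construct a small perturbation $\psi$ such that unit-step NGD on $Q+\psi$ has an attracting periodic orbit. For a large integer $n$, set
$$\theta=e^{-\sqrt n},\qquad G=1-\sqrt{1-\theta^2},\qquad\tau=(2/3)^{n/2},\qquad h=1/\tau .$$

**Part 1: The orbit.** Start at $y=Ge_1$, and prescribe $\psi$ near the successive points.

1. Near $y$, let $\psi=Gv^2/2$. The gradient at $y$ is $Ge_1$, so the next point is $z=-(1-G)e_1$.
2. Near $z$, let $\psi=\theta v$. The gradient at $z$ is the unit vector $\theta e_v-(1-G)e_1$, so the next point is $p_0=-\theta e_v$.
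3. The point $p_0$ lies in the neighborhood of $y$ used in item 1. Its gradient is $-G\theta e_v$, so the next point is $p_0+e_v$.
4. Near $p_j=(j-\theta)e_v$, for $1\le j\le n-1$, let $\psi$ be affine and zero at $p_j$. Its gradient is $-\tau e_v$ for $j\le n-2$, and $-\tau(\sqrt{1-G^2}\,e_v+Ge_2)$ for $j=n-1$.

The trajectory arrives at $\ell e_v+Ge_2$, where $\ell=n-1-\theta+\sqrt{1-G^2}$. The isometry
$$(v,w_1,w_2,u)\mapsto(\ell-v,w_2,w_1,u)$$
preserves $Q$ and exchanges this point with $y$. Use it to copy the prescriptions above. This gives the second half of a periodic orbit.

Cut off the prescriptions smoothly, at radius $1/4$ around $y,z$ and their images, and at radius $\theta/4$ around $p_1,\dots,p_{n-1}$ and their images. Leave them unchanged within half these radii. For large $n$ the supports are disjoint.

**Part 2: Its stability.** Let $W=\operatorname{span}(e_v,e_1,e_2)$. Equation (3) gives the Jacobians along the first half:

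- At $y$, the Jacobian is $\operatorname{diag}(0,\,1,\,1-1/G,\,1+1/(2G))$.
- At $z$, it annihilates $e_2$, preserves $\operatorname{span}(e_v,e_1)$, and scales $e_u$.
- At every $p_j$, it has $e_v,e_1,e_u$ as eigenvectors. For $1\le j\le n-2$ it equals $\operatorname{diag}(1,\,1-h,\,1-h,\,1+h/2)$.

Thus the first half maps $W$ into $\operatorname{span}(e_v,e_1)$. By symmetry, the first two steps of the second half annihilate this span. Only the direction $e_u$ survives.

To remove it, add $k_1w_1u$ and $k_2w_1u$ to the prescriptions at the images of $p_1$ and $p_{n-2}$, respectively. The orbit is unchanged. At these two points the Jacobian acts on the $(w_1,u)$-plane by
$$\begin{pmatrix}1-h&-hk_i\\-hk_i&1+h/2\end{pmatrix}.$$
Take $k_1=\tau$. The image of $e_u$ then has $|u/w_1|\le h$. Each of the next $n-4$ steps multiplies this ratio by $(1+h/2)/(h-1)\le2/3$, leaving $|u/w_1|\le6\tau$. For this vector, choose
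$$k_2=\frac{(1+h/2)\,u}{h\,w_1}.$$
Then $|k_2|\le6\tau$, and the $u$-component is cancelled exactly. The final step preserves $W$.

The Jacobian $J$ over one period now satisfies $JW=\{0\}$ and $Je_u\in W$. Hence $J^2=0$, and the orbit is attracting. Moreover, for each $k$,
$$\|\psi\|_{C^k}\le C_k(\theta+\tau\theta^{-k})\longrightarrow0\qquad(n\to\infty).$$
The half-integer points of the $v$-axis remain strict saddles, and each orbit point is within $3/2$ of one of them.

**Part 3: One function for all step lengths.** For $\eta\in(0,1]$, use the perturbation $\eta^2\psi(\cdot/\eta)$. Choose $n$ so large that it and its first three derivatives have norm at most $1/4$. By the implicit function theorem, the attracting orbit persists for step lengths in an open interval around $\eta$. Shrink the interval so that the orbit stays within two step lengths of the saddles.

Countably many such intervals cover $(0,1]$. Translate the corresponding perturbations along the $v$-axis so that their supports are disjoint and tend to infinity. Let $\Psi$ be their sum. Its support lies in the tube $|w_1|,|w_2|,|u|<3$.

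Let $q$ be a smooth periodic function with only nondegenerate critical points, equal to $t^2/2$ on $[-3,3]$. Let $\chi$ be smooth with the same period, equal to $0$ on $[-3,3]$ and near the local minima of $q$, and equal to $1$ near its local maxima. For small $\epsilon>0$, put
$$f_0=q(w_1)+q(w_2)-\tfrac12q(u)+\epsilon\chi(u)\cos v,\qquad f=f_0+\Psi .$$
Every critical point of $f_0$ has $q'(u)=0$. Its Hessian either has a negative eigenvalue or is positive definite. By periodicity and compactness, $f_0$ is strict-saddle.

In the tube, $f=Q+\Psi$ and $\partial_u^2f\le-1/4$. Outside it, $f=f_0$. Thus $f$ is strict-saddle, is bounded together with its first three derivatives, and has all the required orbits. ∎

## C Proof of Theorem 3

We perturb
$$Q(v,w,u)=\tfrac12(v^2+\mu w^2-\gamma u^2)$$
in two small balls for each large even stage. Coordinates are measured in units of the current step length unless stated otherwise. They are therefore multiplied by $10$ at each change of stage.

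**Part 0: A reference trajectory.** On the $v$-axis, NGD for $Q$ is $v\mapsto v-\operatorname{sign}v$. Put $a=14/99$ and $a'=41/99$, so that $10a=a'+1$ and $10a'=a+4$. Start a large even stage $n_0$ at $v=a+4$. Within ten steps of the start of each stage, this trajectory enters a two-cycle: $\{a,a-1\}$ in even stages and $\{a',a'-1\}$ in odd stages.

Write a point near a reference point $r$ as $(r+\xi,w,u)$. One step for $Q$ is analytic in $(\xi,w,u)$, also for small complex values. With $E=|\xi|+|w|^2+|u|^2$,
$$
\begin{aligned}
\xi^+&=\xi+\operatorname{sign}(r)\frac{\mu^2w^2}{2r^2}+O(E|w|^2+|u|^2),\\
w^+&=\big(1-\mu/|r|+O(E)\big)w,\\
u^+&=\big(1+\gamma/|r|+O(E)\big)u .
\end{aligned}\tag{10}
$$
On a cycle $\{b,b-1\}$, the linearized multiplier of $w$ over two steps is $1-\frac{\mu(1-\mu)}{b(1-b)}$.

Fix a small $\zeta\in(0,1/(4K^3)]$, put $m=e^\zeta$, and define $\mu\in(0,\frac12)$ by
$$\mu(1-\mu)=(1+m)\,a(1-a).$$
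The two-step multiplier of $w$ is then $-m$ in even stages. In odd stages it is $1-(1+m)\frac{1190}{2378}$, whose absolute value is below $e^{-4}$ for small $\zeta$. Choose $\gamma>0$ so small that the two-step multiplier of $u$ is below $m^{1/10}$ on both cycles. Constants below may depend on $K,\zeta,\gamma$, but not on the stage.

Fix an even $n\ge n_0$, and set
$$N=N_n,\qquad\varepsilon=N^{-6},\qquad\xi^*=-N_{n+2}^{-6}/100 .$$
Let $r\in\{a+1,a-2\}$ be the last reference point of stage $n$ before its cycle. Define the box
$$\mathcal B_n=\{(r+\xi,w,u):\ |\xi+\varepsilon|\le N^{-10},\ \ |w|\le e^{-N/K},\ \ |u|\le e^{-\zeta N}\}.$$
We will make NGD carry $\mathcal B_n$ into $\mathcal B_{n+2}$ at the corresponding times.

Let $M=N/2+O(1)$ be the number of pairs of steps between the first and the last step of stage $n$ taken from $a$. By (10), one such pair shifts $\xi$ by $c_0w^2$ to leading order, where
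$$c_0=\frac{\mu^2}{2a^2}\Big(1-\frac{(\mu-a)^2}{(1-a)^2}\Big)>1 .$$
Put $c=c_0/(m^2-1)$.

Next consider the stretch from that last step at $a$ to the time of $\mathcal B_{n+2}$. Summing the quadratic terms in (10) along the linearized $w$-sequence gives a shift $c_nw^2$, in stage-$n$ units, where $w$ is the value at the start of the stretch. All but boundedly many of these steps lie on the contracting odd cycle. Hence $|c_n|$ is bounded independently of $n$ and of small $\zeta$. Since $c\to\infty$ as $\zeta\to0$, we may assume
$$\bar c:=c+c_n\in[c/2,\,2c].$$

**Part 1: Copying $\xi$ and $u$ into $w$.** Define
$$\omega(\xi,u)=\sqrt{(\xi^*-\xi)/\bar c}+m^{M/2}u,\qquad\omega_0=\omega(-\varepsilon,0)\asymp\sqrt\varepsilon .$$
Near $(r-\varepsilon,0,0)$, add to $Q$ the term
$$-A\,(-m)^{-M}\,w\,\omega(\xi,u).\tag{11}$$
Here $A=|r|$ if $r=a+1$, and $A=|r|\big/\big(1-\frac\mu{1-a}\big)$ if $r=a-2$. With this choice, a point of the plane $w=0$ makes its first visit near $a$ with $w=(-m)^{-M}\omega\,(1+O(\varepsilon))$.

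Parametrize that plane by $(\xi,\omega)$, and continue the step formulas analytically to the complex polydisc
$$D=\{|\xi+\varepsilon|\le\varepsilon/2,\ \ |\omega-\omega_0|\le\sqrt\varepsilon\}.$$
On $D$ the initial value of $u$ is $O(m^{-M/2})$. Induction in (10) shows that $E=O(\varepsilon)$ throughout, and that after $j\le M$ pairs
$$w=(-m)^{j-M}\omega\,(1+O(N\varepsilon)).\tag{12}$$
Summing the shifts in $\xi$, after $M$ pairs we obtain
$$\xi_M=\xi+c\omega^2+O(N\varepsilon^2),\qquad w_M=\omega(1+O(N\varepsilon)),\qquad u_M=O(m^{-M/3}).\tag{13}$$

**Part 2: Cancelling $u$.** After rescaling $D$ to the unit polydisc, the map
$$(\xi,\omega)\mapsto(\xi_M-cw_M^2,\ w_M)$$
is within $O(N\varepsilon)$ of the identity. By Cauchy's estimates and the contraction principle, it maps the polydisc of radius $3/4$ biholomorphically onto a set containing the polydisc of radius $1/2$.

This part of the surface (13) therefore contains an analytic graph $u=\Gamma(\xi,w)$ over the polydisc of radius $\varepsilon/10$ centered at
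$$z_n=(-\varepsilon+c\omega_0^2,\ \omega_0).$$
The function $\Gamma$ is real at real points, and $\Gamma=O(m^{-M/3})$. Points of $\mathcal B_n\cap\{w=0\}$ have $\omega=\omega_0+O(N^{-7})$. They land on this graph, within $O(N^{-7})$ of $(z_n,0)$.

Near the point with deviation $(z_n,0)$ from $a$, add to $Q$ the term
$$(u-\Gamma)\,\chi(\xi,w),\tag{14}$$
where $\chi$ solves the following equation on the graph:
$$\chi=\Gamma\cdot\big(\gamma+\|\nabla Q+\chi\nabla(u-\Gamma)\|\big).$$
Here the norm is continued analytically. On the polydisc of radius $\varepsilon/20$, the right side is a contraction of the disc $|\chi|\le\varepsilon$. So there is an analytic solution $\chi=O(m^{-M/3})$, real at real points.

On the graph, the perturbed gradient is $g=\nabla Q+\chi\nabla(u-\Gamma)$. Its $u$-component is $\chi-\gamma\Gamma=\Gamma\|g\|$. Hence the next iterate has $u=0$ exactly.

Cut off (11) and (14) smoothly at radius $\varepsilon/100$ about their centers, leaving them unchanged within half that radius. By Cauchy's estimates, both terms have $C^k$ norm at most
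$$C_k\,N^{6k}\,m^{-M/3}.\tag{15}$$

**Part 3: Reaching the next box.** Any point of $\mathcal B_n$ is within $e^{-N/K}$ of its projection onto $w=0$. In the region traversed, the Jacobian over a pair of steps has norm at most $m+O(\sqrt\varepsilon)$, and $N\sqrt\varepsilon\to0$. The two trajectories therefore stay within $Ce^{(\zeta-1/K)N}$ of each other through the step that uses (14). After that step,
$$|u|\le Ce^{(\zeta-1/K)N}.$$
The changes to the estimates for $\xi$ and $w$ are exponentially small.

Now apply (10) until the time of $\mathcal B_{n+2}$. For large $n$, the three coordinates satisfy the required bounds:

- The coordinate $u$ grows by a factor of at most $Ce^{\zeta KN}$. Since $\zeta\le1/(4K^3)$, it ends with $|u|\le e^{-\zeta K^2N}\le e^{-\zeta N_{n+2}}$.
- The coordinate $w$ contracts by a factor below $e^{-3}$ per pair on the odd cycle. It ends with $|w|\le e^{-N_{n+1}}\le e^{-N_{n+2}/K}$.
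- In stage-$n$ units, the first deviation ends at $\xi+\bar c\,\omega^2+O(N\varepsilon^2)=\xi^*+O(N^{-11})$. In the new units this is within $N_{n+2}^{-10}$ of $-N_{n+2}^{-6}$.

It remains to check that each perturbation is encountered only at its intended step. The trajectories stay within $O(\sqrt\varepsilon)$ of the reference trajectory, which visits the stage-$n$ point $r$ only once. It visits the stage-$n$ point $a$ only during stage $n$, and possibly at the start of stage $n+1$. At every such visit other than the intended one, (10) and (12) give
$$w=(-m)^j\omega_0+o(\sqrt\varepsilon)\qquad\text{for some integer }j\le1,\ j\ne0 .$$
The distance from $\omega_0$ is then of order $\sqrt\varepsilon$, so these visits miss the support of (14). This proves that $\mathcal B_n$ is carried into $\mathcal B_{n+2}$.

**Part 4: The function.** Return to the original units, and let $\psi$ be the sum of the perturbations over all even $n\ge n_0$. Rescaling multiplies the derivative bounds (15) by at most $C_k10^{kn}$. Since $N_n$ grows at least like $2^n$, every derivative of the $n$-th term decays faster than any power of $10^{-n}$.

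Thus $\psi$ is $C^\infty$, vanishes to infinite order at the origin, and is arbitrarily small in $C^2$ for large $n_0$. The origin is then the only critical point of $Q+\psi$, and it is a nondegenerate saddle.

Choose $x_0$ on the positive $v$-axis so that the earlier stages walk straight inward and stage $n_0$ starts at $v=a+4-N_{n_0}^{-6}$, in its own units. This trajectory passes through the center of $\mathcal B_{n_0}$. By continuity, an open neighborhood of $x_0$ is carried into that box, and hence into all later boxes. These trajectories converge to the origin.

Finally, replace $Q$ by $q(v)+\mu q(w)-\gamma q(u)$. Here $q$ is smooth and periodic, has only nondegenerate critical points, and equals $t^2/2$ on an interval large enough to contain all coordinates of these trajectories and of the support of $\psi$. The trajectories are unchanged. The resulting function is bounded, and by periodicity and compactness it satisfies the hypotheses of Theorem 1. ∎
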